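# Trimming the Proof: Exploiting Monotone Quantiles for the Scissorhands KV Cache Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models save memory at inference time by evicting tokens from the key-value (KV) cache. The main theorem of Scissorhands (Liu et al., 2023) bounds the resulting generation error when attention scores follow a power law. We give a short proof of this bound from two estimates. The largest error of a run is at most twice the largest discarded attention mass, and that mass is controlled by an average of the quantile function. The printed statement needs a correction, since its right-hand side can be negative. We recover its bound and its probability under the two conditions that the original proof uses implicitly, and show that neither can be omitted. The same argument bounds the maximum error along the run, and it yields a corrected bound for every budget.

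## 1 Introduction

A large language model stores a key and a value for every token in its context, and on long inputs this cache can outgrow the model. Scissorhands [1] keeps the cache within a fixed budget by dropping tokens that receive little attention. Its main guarantee, [1, Theorem 4.1], compares the tokens generated with and without compression in a one-layer model.

The proof in [1] uses three lemmas, a three-term error decomposition and an induction in expectation. It also needs an auxiliary theorem that solves for an eviction threshold and carries it through truncated power-law integrals. We replace that calculation with a familiar **Monotone Average Principle:** *the mean of the lowest scores can only increase when more scores are included.* In the range covered by the original argument, it is enough to compare the discarded scores with the lower half of the distribution. Taking a maximum over time removes the induction as well.

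The theorem cannot be proved exactly as printed. Section 3 gives counterexamples and identifies the two missing conditions. Section 4 states a bound that needs neither condition, and recovers the bound of [1], with its constants unchanged, when both hold. The argument is in Appendices A.1 and A.2.

## 2 Problem Description and Related Work

We use the single-layer, single-head model of [1], with row vectors as tokens. Write $T_0=T_{\min}\ge2$ and $T=T_{\max}$ for the starting and maximum lengths, and let $1\le B\le T$ be the budget. The full run $(x_t)$ and the compressed run $(\tilde x_t)$ share their first $T_0$ tokens. Their attention scores over the positions $j<t$ are

$$
\alpha_t=\operatorname{softmax}_j\Big(\tfrac1t x_tW_QW_K^\top x_j^\top+g_{t,j}\Big),\qquad
\beta_t=\operatorname{softmax}_j\Big(\tfrac1t \tilde x_tW_QW_K^\top \tilde x_j^\top+g_{t,j}\Big).
$$

The model of [1] is the case $g=0$. We allow arbitrary random offsets $g_{t,j}$, common to both runs, for a reason given in Section 3.2.

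The cache $S_t$ indexes the $\min(B,t-1)$ largest entries of $\beta_t$. Let $\tilde\alpha_t$ be $\beta_t$ restricted to $S_t$ and renormalized. For $T_0\le t<T$,

$$
x_{t+1}=G\Big(\sum_{j<t}\alpha_{t,j}x_j\Big),\qquad
\tilde x_{t+1}=G\Big(\sum_{j<t}\tilde\alpha_{t,j}\tilde x_j\Big),
$$

where $G(y)=\mathcal F(yW_VW_O)$ and $\mathcal F(x)=x+\operatorname{relu}(xW_1^\top)W_2^\top$. The *discarded mass* and the *maximum error* are

$$
m_t=\sum_{j\notin S_t}\beta_{t,j},\qquad D=\max_{t\le T}\|x_t-\tilde x_t\|_2 .
$$

### 2.1 The Scissorhands Error Bound

Let $\lambda_\bullet$ be the largest singular value of the fixed matrix $W_\bullet$. Put $\kappa=\lambda_V\lambda_O(1+\lambda_1\lambda_2)$ and $\lambda=\lambda_Q\lambda_K$. We collect the assumptions from [1, Theorem 4.1 and Appendix B].

- **(A1)** The prompt tokens have norm at most $1$.
- **(A2)** $\kappa(1+\lambda)\le\frac12$.
- **(A3)** For each $t\in[T_0,T]$, we have $\beta_{t,j}=v_{t,j}/\sum_{i<t}v_{t,i}$, where $v_{t,1},\dots,v_{t,t-1}$ are independent with density proportional to $(x+b)^{-k}$ on $[0,U)$. Here $U=u-b$, $k>2$ and $u\ge5b>0$.

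Assumption (A1) weakens the unit-norm assumption that appears in the lemmas of [1], though not in its theorem. We need no independence between different steps.

Let $\mu$ be the mean of the law in (A3). For $\epsilon\in(0,1)$, set

$$
p=1-\frac BT,\qquad q=\frac p{1-\epsilon},\qquad \varphi(q)=k-(k-1)(1-q)^{-1/(k-1)}.
$$

Since $1-q=(B/T-\epsilon)/(1-\epsilon)$, the claim of [1] reads as follows. With probability at least

$$
P_0=1-T\exp\Big(-\frac{\epsilon^2b^2(T_0-1)}{(k-2)^2U^2}\Big)-T\exp\big(-2(T_0-1)q^2\big),
$$

every $t\in[T_0,T]$ satisfies

$$
\mathbb E\|x_t-\tilde x_t\|_2\le R:=\frac{2.1\,p}{(1-\epsilon)^2}\,\varphi(q).\tag{1}
$$

The expectation may be read as conditional on an event of probability at least $P_0$. It may also be read as unconditional, so that (1) is asserted whenever $P_0>0$. We treat both readings.

### 2.2 Error Analysis of Cache Eviction

The closest work is [1], and we know of no other proof or correction of its theorem. We keep its plan of reducing generation error to discarded mass. The one-step form of this reduction also appears in [2, 3, 4]. The $\ell_\infty$-to-$\ell_1$ estimate for softmax that we use is the classical smoothness of log-sum-exp [5].

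The share held by the lowest values is the Lorenz curve, whose quantile form is due to Gastwirth [6]. For attention, Mudarisov et al. [7] use empirical quantiles to find the limiting retained mass, and Fan and Tan [8] study the concentration of truncated mass for sub-Gaussian logits. Bounding tail averages through the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality is a known technique; see Thomas and Learned-Miller [9]. Our contribution is to combine these ideas into a short proof of (1) and to repair its statement.

## 3 The Valid Range of the Bound

Section 3.1 isolates two conditions missing from the printed theorem. Section 3.2 explains the offsets in our model.

### 3.1 Two Implicit Conditions

**Observation.** The last steps of [1, Appendix B.3] need

$$
\textbf{(C1)}\quad q\le\tfrac12,\qquad\qquad\textbf{(C2)}\quad (k-2)\mu\ge0.98\,b .
$$

First, the factor $B/T-\epsilon$ in a subtracted term is replaced by $1-B/T$. This preserves the upper bound exactly when (C1) holds.

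Second, the denominator $\Delta=(k-2)\mu$ is replaced by $0.98b$, which requires (C2). Direct integration gives

$$
\frac{(k-2)\mu}{b}=1-\frac{(k-1)(u/b-1)}{(u/b)^{k-1}-1}.\tag{2}
$$

For $k=3$ and $u=5b$ this equals $2/3$, so (C2) does not follow from $u\ge5b$.

**Result.** The following is proved in Appendix A.3.

**Proposition 3.1.** *The printed statement, with $g=0$ and hypotheses (A2) and (A3), is false. Under (A1)–(A3) with offsets allowed, neither (C1) alone nor (C2) alone implies (1). These failures occur under both readings of the expectation.*

**Implication.** The statement to be proved is (1) under (C1) and (C2). Budgets below $T/2$ never satisfy (C1), so we also give a formula that covers them.

### 3.2 Bounded Tokens and Power-Law Scores

**Observation.** Suppose that $g=0$ and all tokens lie in the unit ball. For $t\ge3$ we then have $\beta_{t,1}/\beta_{t,2}\le e^{2\lambda/t}$, whereas $v_{t,1}/v_{t,2}$ is unbounded. Hence (A3) cannot hold exactly. This is an instance of the known flatness of softmax on bounded logits [10].

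**Implication.** With $g=0$ and the normalization of [1], the theorem holds only vacuously. Offsets give it content: for any weights and prompt, the recursive choice $g_{t,j}=\ln v_{t,j}-\frac1t\tilde x_tW_QW_K^\top\tilde x_j^\top$ realizes (A3). Our proof covers all offsets, including zero, and makes no use of the inconsistency.

## 4 Generation Error Under a Fixed Budget

Section 4.1 describes the argument, and Section 4.2 states the guarantees.

### 4.1 Discarded Mass at a Single Step

**Intuition.** Under (A2), a step passes on at most half of the existing error and adds at most $m_t$. It therefore suffices to control $m_t$.

**Challenges.** The discarded mass is a ratio of dependent sums, and the terms in its numerator are selected by rank. The original proof handles the selection through a threshold that depends on all the parameters.

**Approach.** At most a fraction $p$ of the scores is discarded. Under (C1), their mean is at most the mean of the lowest $(1-\epsilon)/2$ fraction of the sample. Sampling shifts quantile levels by at most $\epsilon/2$ with high probability, so this part of the sample is dominated by the lower half of the distribution. For the untruncated power law, the lower half has mean exactly $b\,\varphi(1/2)/(k-2)$. For smaller budgets, we replace one half by a larger fraction $\theta$.

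### 4.2 Theoretical Analysis

For $0<\theta<1$, define

$$
\Lambda(\theta)=\frac{k-2}{\theta}\int_0^\theta\Big((1-s)^{-\frac1{k-1}}-1\Big)ds
=\frac{k-1}{\theta}\Big(1-(1-\theta)^{\frac{k-2}{k-1}}\Big)-(k-2).\tag{3}
$$

This function increases from $0$ to $1$, and

$$
\Lambda(1/2)=k-(k-1)2^{1/(k-1)}=\varphi(1/2).\tag{4}
$$

**Theorem 4.1 (every budget).** *Assume (A1)–(A3). Let $0<\epsilon<B/T$ and $\theta=\max(q,\frac12)$. On an event $\mathcal E$ of probability at least $1-2(T-B)\exp\big(-2\epsilon^2\mu^2(T_0-1)/U^2\big)$,*

$$
D\le\frac{2b}{(k-2)\mu}\cdot\frac{p}{(1-\epsilon)^2}\,\Lambda(\theta).\tag{5}
$$

**Corollary 4.2 (the Scissorhands bound).** *Assume (A1)–(A3), (C1) and (C2). With probability at least $P_0$,*

$$
\max_{t\le T}\|x_t-\tilde x_t\|_2\le\frac{2.1(1-B/T)}{(1-\epsilon)^2}\left(k-(k-1)\Big(\frac{1-\epsilon}{B/T-\epsilon}\Big)^{\frac1{k-1}}\right).
$$

*In particular, (1) holds conditionally on this event. If $P_0>0$, it also holds unconditionally.*

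The proofs are in Appendix A. In (5), the factor $p$ bounds the fraction of tokens removed, and $\Lambda$ measures how small the low scores are relative to the mean. One factor $1/(1-\epsilon)$ pays for sampling error in the numerator of $m_t$, and the other for its denominator.

## 5 Discussion, Limitation, and Future Work

We inherit the idealizations of [1]: one contractive layer, independent scores, and a cache that always contains the current top $B$ tokens. Under (A2), generated tokens have norm at most $1/2$, so either bound is informative only when it is below $1$. A real cache cannot recover an evicted token that later becomes important. Lemma A.1 holds for any eviction rule, so extending the guarantee to such a cache only requires a bound on its discarded mass.

## 6 Conclusion

The Scissorhands error bound follows from one contraction inequality and one comparison of quantile averages. The argument covers the whole parameter range in which the original calculation is valid, controls the entire run, and supplies a corrected bound for the remaining budgets.

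## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We use one outside result, the DKW inequality [11]. If $H_n$ is the empirical distribution function of $n$ independent samples with distribution function $H$, then for every $\eta>0$,

$$
\mathbb P\big(\|H_n-H\|_\infty>\eta\big)\le2e^{-2n\eta^2}.\tag{6}
$$

Both of our lemmas are deterministic. The first passes from discarded mass to generation error.

**Lemma A.1.** *Assume (A1) and (A2). If $m\ge0$ and $m_t\le m$ for all $T_0\le t<T$, then $D\le2m$.*

*Proof.* The map $G$ fixes $0$ and is $\kappa$-Lipschitz, because relu is $1$-Lipschitz. As $\kappa\le\frac12$, all tokens stay in the unit ball.

For $\pi=\operatorname{softmax}(z+sw)$ we have $d\pi_j/ds=\pi_j(w_j-\mathbb E_\pi w)$. The $\ell_1$ norm of this derivative is at most the standard deviation of $w$ under $\pi$, and hence at most $\|w\|_\infty$. The logits of $\alpha_t$ and $\beta_t$ differ by at most $2\lambda D/t\le\lambda D$, so $\|\alpha_t-\beta_t\|_1\le\lambda D$.

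Renormalization removes mass $m_t$ outside $S_t$ and adds it inside, so $\|\beta_t-\tilde\alpha_t\|_1=2m_t$. Therefore

$$
\|x_{t+1}-\tilde x_{t+1}\|_2
\le\kappa\Big\|\sum_j\alpha_{t,j}(x_j-\tilde x_j)+\sum_j(\alpha_{t,j}-\tilde\alpha_{t,j})\tilde x_j\Big\|_2
\le\kappa(D+\lambda D+2m)\le\frac D2+m .
$$

The prompts agree, so maximizing over $t$ gives $D\le D/2+m$. ∎

The second lemma bounds the share of the lowest scores. For a distribution function $H$, its quantile function is $Q(s)=\inf\{x:H(x)\ge s\}$.

**Lemma A.2.** *Let $H$ be a distribution on $[0,U]$ with mean $\mu>0$, and let $\max(q,\mu/U)\le\theta<1$. Suppose that $n$ numbers in $[0,U]$ have empirical distribution $H_n$ with $\|H_n-H\|_\infty\le\eta:=\epsilon\mu/U$. For any integer $0\le r\le pn$, the share of their total carried by the $r$ smallest is at most*

$$
\frac{p}{(1-\epsilon)^2\mu}\cdot\frac1\theta\int_0^\theta Q(s)\,ds .
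$$

*Proof.* The sample mean satisfies

$$
\int_0^U(1-H_n)\ge\mu-\eta U=(1-\epsilon)\mu .\tag{7}
$$

Put $\sigma=(1-\epsilon)\theta$, so that $p\le\sigma$ and $\sigma+\eta\le\theta$. Let $Q_n$ be the quantile function of $H_n$. For $0<s\le\sigma$ we have $H_n(Q(s+\eta))\ge s$, and thus $Q_n(s)\le Q(s+\eta)$. Since $Q_n$ is nonnegative and nondecreasing, the sum of the $r$ smallest numbers, divided by $n$, is

$$
\int_0^{r/n}Q_n\le\frac p\sigma\int_0^\sigma Q_n\le\frac p\sigma\int_0^\theta Q .\tag{8}
$$

Divide (8) by (7). ∎

We can now prove the theorem. Let $H$ be the law in (A3). Its density decreases, so $\mu/U\le\frac12\le\theta$. Also $\theta<1$, because $\epsilon<B/T$. Truncation only increases the distribution function, so

$$
H(x)\ge1-(1+x/b)^{1-k},\qquad Q(s)\le b\big((1-s)^{-1/(k-1)}-1\big).
$$

By (3), it follows that $\frac1\theta\int_0^\theta Q\le b\Lambda(\theta)/(k-2)$.

At most $T-B$ steps discard anything. Such a step has $n=t-1\ge T_0-1$ scores and discards the $n-B\le pn$ smallest. Let $\mathcal E$ be the event that $\|H_n-H\|_\infty\le\epsilon\mu/U$ at all these steps. By (6) and a union bound, $\mathcal E$ has the stated probability. On $\mathcal E$, Lemma A.2 gives

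$$
m_t\le\frac{b}{(k-2)\mu}\cdot\frac{p\,\Lambda(\theta)}{(1-\epsilon)^2}
$$

at every step. Lemma A.1 now yields (5). ∎

### A.2 Proof of Corollary 4.2

Condition (C1) gives $\epsilon<B/T$, $\theta=\frac12$ and $2(T-B)\le T$. Write $A=\epsilon^2b^2(T_0-1)/((k-2)^2U^2)$. By Theorem 4.1 and (C2),

$$
\mathbb P(\mathcal E^c)\le Te^{-1.92A}\le1-P_0,\qquad
D\le\frac2{0.98}\cdot\frac{p\,\Lambda(1/2)}{(1-\epsilon)^2}\quad\text{on }\mathcal E.\tag{9}
$$

Since $\varphi$ decreases, (4) gives $\Lambda(1/2)\le\varphi(q)$. Hence $D\le R$ on $\mathcal E$, which proves the pathwise and conditional statements.

**The unconditional reading.** It remains to check that the gap between $2/0.98$ and $2.1$ absorbs the failure event when $P_0>0$. The smallest scores carry at most their proportional share, so $m_t\le p$ and $D\le2p$ always. By (9), it suffices to show that $\mathbb P(\mathcal E^c)\le0.029\,\Lambda(1/2)$.

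Put $h=k-2$, $y=u/b\ge5$ and $N=h(y-1)$. From (2) and (C2) we get $y^{h+1}\ge50(y-1)\ge40y$, so $h\ln y>3.68$. The inequalities $y-1\ge\frac4{\ln5}\ln y$ and $y-1\ge\ln y+\frac12\ln^2y$ then give

$$
N\ge9,\qquad N\ge3.6\,(1+1/h).
$$

Applying $e^x-1\ge x$ inside the integral in (3) gives

$$
\Lambda(1/2)\ge(1-\ln2)\frac h{h+1}\ge\frac{1.1}N .
$$

Finally, $P_0>0$ implies $\ln T<A\le T/N^2$. Thus $T>81\ln T$, which for $T\ge2$ forces $\ln T>6$. So $T>6N^2$, and

$$
\mathbb P(\mathcal E^c)\le T^{-0.92}\le\frac1{6^{0.92}\,9^{0.84}\,N}\le\frac1{32N}\le0.029\,\Lambda(1/2).\qquad∎
$$

**Remark (cache convention).** The corollary also holds if the current token occupies one of the $B$ slots. At most $T-B$ steps still discard anything. Since (C1) gives $B\ge T/2$, the discarded fraction at such a step $t<T$ is $(t-B)/(t-1)\le(T-1-B)/(T-2)\le p$.

**Remark (the role of DKW).** Inequality (6) is a convenience, and Hoeffding's inequality can replace it. Take $\theta=\frac12$ and $\gamma=Q(\frac12-\frac\epsilon4)$. Outside an event of probability at most $e^{-2n\eta^2}+2e^{-n\epsilon^2/8}$, the following all hold:

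- The sample mean is at least $(1-\epsilon)\mu$.
- At least $\sigma n$ samples are at most $\gamma$.
- The samples that are at most $\gamma$ sum to at most $n\big(\int_0^{1/2-\epsilon/4}Q+\epsilon\gamma/4\big)\le n\int_0^{1/2}Q$.

These give (7) and (8). As $N\ge9$, the total failure probability is at most $\frac T2(e^{-1.92A}+2e^{-10A})$, which is at most $Te^{-A}\le1-P_0$ when $P_0>0$.

### A.3 Proof of Proposition 3.1

**A negative bound.** Take $k=3$, $b=1$, $u=100$, $B=T/5$, $T_0=T-1$ and $\epsilon=1/10$. By (2), condition (C2) holds. However, $q=8/9$ and $\varphi(q)=-3$, so $R<0$, while $P_0\to1$ as $T\to\infty$. For large $T$, every instance with these parameters therefore refutes (1). Section 3.2 supplies instances satisfying (A1)–(A3).

For the printed statement we need an instance with $g=0$, and no norm bound is imposed. Work in $\mathbb R^4$ with $W_1=W_2=0$, $W_Q=W_V=I$ and $W_O=I/4$. Choose $W_K$ so that $xW_K^\top y^\top=x^{(1)}y^{(3)}+x^{(2)}y^{(4)}$, where superscripts denote coordinates. Then $\kappa=1/4$ and $\lambda=1$, so (A2) holds. Draw all $v_{t,j}$ independently from the power law, and use the prompt

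$$
x_j=(0,\,4T,\,\ln v_{T-1,j},\,\ln v_{T,j})\quad(j\le T-2),\qquad
x_{T-1}=(T-1,\,0,\,0,\,\ln v_{T,T-1}).
$$

The first two coordinates of $\tilde x_T$ are $(0,T)$. The logits are therefore $\ln v_{t,j}$ at both $t=T-1$ and $t=T$, so (A3) holds.

**A positive bound that is too small.** Take $T=40$, $T_0=39$, $B=30$, $\epsilon=\frac12$, $b=1$ and $u=5$. Then $q=\frac12$, so (C1) holds. As $k\downarrow2$, we have $R\to0$ and $P_0\to1-40e^{-19}$.

Use an orthonormal prompt, $W_Q=W_1=W_2=0$, $W_V=I$, $W_O=I/2$ and $g_{t,j}=\ln v_{t,j}$. Then (A1)–(A3) hold, and $x_{40}-\tilde x_{40}$ has component $\beta_{39,j}/2$ along each discarded token $x_j$.

For $2<k\le3$, the density is at most $3$. So with probability at least $0.88$, all 38 samples at step 39 lie in $[10^{-3},4)$, and the error then exceeds $10^{-6}$. Its expectation, whether unconditional or conditional on any event of probability at least $\frac12$, stays bounded away from zero. Hence (1) fails for $k$ close to $2$. ∎
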